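\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Pp}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Matricizations Determine the PARAFAC Rank\\ up to a Quasi-Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods built on the Singular Value Decomposition, including the sampling method MACH, see a tensor through its matricizations. This suits the Tucker model. For the CANDECOMP/PARAFAC model, matricizations give only a lower bound on the rank: if all matricizations of a $d$-mode tensor have rank at most $r$, the classical upper bound is $r^{d-1}$.

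We prove that the rank is at most $d\cdot\exp((\log 2r)^{O(1)})$. The statement is exact, holds for every complex tensor and does not depend on the dimensions. The factor $d$ is necessary. The same bound holds for the symmetric (Waring) rank of a symmetric tensor. Hence, apart from the factor $d$, rank is quasi-polynomial in border rank. For Waring rank the best previous bound was $d\cdot r^{O(\sqrt r)}$. As an application we give a version of MACH for PARAFAC whose solution always exists and has a bounded number of components.
\end{abstract}

\noindent{\bf General Terms:} Theory.

\noindent{\bf Keywords:} Tensors; PARAFAC; Border Rank; Waring Rank.

\section{Introduction}
\label{sec:intro}

Measurements indexed by several attributes form a tensor, and two models are commonly used to compress one \cite{kolda}. The Tucker model is easy to fit, because its ranks are ranks of matrices, but its core grows exponentially with the number of modes $d$. The CANDECOMP/PARAFAC model is a sum of rank one tensors and has no such core. Its rank, however, is not the rank of an evident matrix, and a best approximation of a given rank need not exist \cite{desilva}.

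This difference limits what matrix methods can deliver. MACH \cite{mach} keeps each entry of a tensor with probability $p$ and rescales it. Its analysis applies a theorem of Achlioptas and McSherry \cite{am} to the matricizations, and so yields a guarantee for the Tucker model. That paper closes by asking what happens for PARAFAC. Behind this question lies a more basic one: \emph{how much do the matricizations of a tensor know about its rank?}

Split the modes of $\X$ into row modes and column modes in every possible way. We call the largest rank of the resulting matrices the \emph{unfolding rank} of $\X$. If it equals $r$, then
\[
r\ \le\ \text{border rank of }\X\ \le\ \rank\X\ \le\ r^{d-1}.
\]
We show that the exponential on the right is far from the truth when there are many modes. Our contributions are the following.

\begin{itemize}
\item A converse to the matricization lower bound, which is the main result.

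\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ such that every $\X\in\CC^{I_1\times\dots\times I_d}$ of unfolding rank at most $r$ satisfies
\[
\rank\X\ \le\ d\cdot\exp\bigl(c\log^{24}(2r)\bigr).
\]
If $\X$ is symmetric, the same bound holds for its symmetric rank.
\end{theorem}

\item A bound on the cost of degeneracy. Limits do not increase the rank of a matrix. So Theorem~\ref{thm:main} applies to every tensor of border rank $r$, and to every homogeneous polynomial of border Waring rank $r$.

\item A well-posed form of MACH for PARAFAC.

\begin{corollary}
\label{cor:mach}
Let $\X$ be real, with entries of absolute value at most $\beta$. Form $\hat\X$ by keeping each entry independently with probability $p$ and dividing it by $p$. Among real tensors of unfolding rank at most $r$ there is one, $\mathcal Y$, nearest to $\hat\X$ in Frobenius norm. It has real rank at most $d(d+1)\exp(c\log^{24}(2r))$. With $\Delta=r^2\log(2d)\sum_iI_i$, it satisfies, with probability at least $1-e^{-\Delta}$,
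\[
\|\X-\mathcal Y\|\ \le\ \inf_{\rank_{\mathbb R}\mathcal T\le r}\|\X-\mathcal T\|+O\bigl(\beta\sqrt{\Delta/p}+\beta\Delta/p\bigr).
\]
\end{corollary}
\end{itemize}

Section~\ref{sec:background} reviews earlier work and fixes notation. Section~\ref{sec:meth} contains the proofs. Section~\ref{sec:ex} gives examples that delimit the theorem, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:background}

Table~\ref{tab:symbols} lists the recurring symbols.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$d$, $r$ & number of modes, bound on the unfolding rank\\ \hline
$V_B$, $v_B$ & tensor products of the spaces $V_i$, or of the vectors $v_i$, over $i\in B$\\ \hline
$\Sl_B$ & space of slices of $\X$ on the modes $B$\\ \hline
$\KK$, $\OO$, $\val$ & Puiseux series in $t$, those without negative powers, order in $t$\\ \hline
$L$ & $\lceil c_0\log(2r)\rceil$, for a sufficiently large absolute constant $c_0$\\ \hline
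\end{tabular}
\caption{Symbols.}
\label{tab:symbols}
\end{table}

\subsection{Tensors}

\paragraph{Historical Remarks}
Border rank arose in the study of matrix multiplication \cite{bini}, and bounding rank in terms of it is known as \emph{debordering}. One approach bounds the order of the degeneration and interpolates; see \cite{gko} for recent results under additional hypotheses. For a form of degree $d$ and border Waring rank $r$, Dutta, Gesmundo, Ikenmeyer, Jindal and Lysikov \cite{dgijl} bounded the Waring rank by $d\cdot4^r$. Shpilka \cite{shpilka} improved this to $d\cdot r^{O(\sqrt r)}$, which is the strongest earlier bound that we know. Theorem~\ref{thm:main} has a weaker hypothesis and does not need symmetry.

In algebraic complexity, tensors of unfolding rank $r$ are the polynomials that have read-once oblivious branching programs of width $r$ in every variable order. Tensor rank is the width of a diagonal program. Ramya and Tengse \cite{rt} study whether such models can be separated, and relate the case of commuting matrices to Waring rank. Theorem~\ref{thm:main} shows that any separation is at most quasi-polynomial.

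\paragraph{Tensor Concepts}
We view $\X$ as a multilinear form on $V_1\times\dots\times V_d$, where $V_i=\CC^{I_i}$. Padding with zeros, we assume $I_i\ge2$. The \emph{rank} is the least number of products of linear forms that sum to $\X$. The \emph{border rank} is the least $r$ such that $\X$ is a limit of tensors of rank at most $r$. The \emph{symmetric rank} is the least number of $d$-th powers of linear forms that sum to the polynomial $\X(v,\dots,v)$.

For a set $B$ of modes, the \emph{slices} on $B$ are the elements of
\[
\Sl_B=\{\X(\cdot,v):v\in V_{B^c}\}\subseteq V_B^*.
\]
The unfolding rank is $\max_B\dim\Sl_B$. A slice of a slice is a slice. Hence, if $\X$ has unfolding rank at most $r$, so does every element of $\Sl_B$, even after extending the field of scalars.

\subsection{Power Series and Resolution}

Let $\KK=\bigcup_n\CC((t^{1/n}))$, let $\val$ denote the least exponent of a series, and let $\OO=\{a:\val a\ge0\}$. The valuation of an array is the least valuation of an entry. A vector of valuation $0$ is \emph{primitive}.

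Gaussian elimination with a pivot of least valuation at each step plays the role of the SVD over $\KK$. It diagonalizes a matrix by row and column operations that are invertible over $\OO$. The valuations $s_1\le s_2\le\cdots$ of the diagonal entries are invariants, which we call the \emph{singular valuations}. The Schur complement left by the first step has valuation $s_2$.

Besides standard facts on sheaf cohomology, we use one result from algebraic geometry.

\begin{theorem}[Hironaka \cite{hironaka}]
\label{thm:hir}
Let $Y$ be a smooth quasi-projective complex variety with finitely many nonzero coherent ideal sheaves. There is a composition $\pi:\tilde Y\to Y$ of blow-ups along smooth centers on which each ideal becomes locally principal. In particular $\tilde Y$ is smooth and quasi-projective, and $R\pi_*\mathcal O_{\tilde Y}=\mathcal O_Y$.
\end{theorem}

\paragraph{Further Remarks}
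Several ideas below come from elsewhere. Lemma~\ref{lem:arc} is a variant of the Brian\c con--Skoda theorem \cite{bs}, and its proof by a Koszul complex on a blow-up follows the approach of Lipman and Teissier \cite{lt}. Lemma~\ref{lem:two} compares two copies of a tensor, as in the product test \cite{hm}. Its counting argument is related to the theorem of Eakin and Sathaye \cite{es} and to rank concentration \cite{fss}. The extremal choice in Step~2 imitates Petridis \cite{petridis}. The final reduction extracts commuting matrices as in flat extension theorems \cite{cf}, and its passage from commuting matrices to Waring rank is in the spirit of \cite{rt}.

\section{Proposed Method}
\label{sec:meth}

We split off factors of low rank from $\X$, a group of modes at a time. Partition the modes into nonempty \emph{blocks}, indexed by a set $\Omega$, and write $V_b$ for the tensor product of the spaces in block $b$. The main work is to show that there are enough slices of low rank.

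\begin{proposition}
\label{prop:key}
Let $\X$ have at most $d$ modes and unfolding rank at most $r$, and let $|\Omega|=L^{17}$. Suppose that $g_b\in V_b$ satisfy $\X(g_\Omega)\ne0$. Then for some block $b$ there is a slice $x\in\Sl_b$ with $x(g_b)\neq0$ and
\[
\rank x\le K:=(dr+1)^{2L^5}.
\]
If $\X$ is symmetric, $x$ can be chosen of symmetric rank at most $K$.
\end{proposition}

We will find a slice over $\KK$ that agrees with a rank one tensor up to positive powers of $t$, and take its constant term. We do not bound the order of this degeneration. Instead we show that the rank one tensor lies in a polynomial family with few parameters. Such a family spans a small space, all of whose elements have small rank.

The parameters come from \emph{pencils}, that is, planes $U_b=\mathrm{span}(p_b,q_b)\subseteq V_b$. A statement holds for \emph{generic} pencils if it holds on a nonempty Zariski open set of complex tuples $(p_b,q_b)_b$.

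\subsection{Three Lemmas}

Let $\Phi$ be a multilinear form on $(V_b)_{b\in\Omega}$ with values in $R=\CC[t]/(t^N)$. For disjoint $C,W\subseteq\Omega$, its \emph{relations} are
\[
\Rel(C,W)=\{x\in U_C\otimes V_W\otimes R:\ \Phi(x,\cdot)=0\}.
\]
The case $N=1$, $\Phi=\X$ is included. A multilinear form uses each block once. The first lemma says that, when the unfolding rank is small, we may use the pencils in $C$ many times without the relations forcing a collapse.

\begin{lemma}
\label{lem:rep}
Let $\Phi$ be the reduction modulo $t^N$ of a form over $\CC[[t]]$ of unfolding rank at most $r$, and let $g_b\in V_b$ satisfy $\val\Phi(g_\Omega)\le N/4$. Let $j,k\ge1$ and $n\ge0$ satisfy $|\Omega|\ge L(n+6kj^2)$, and put $e=\lfloor N/(4L)\rfloor$. For generic pencils, at least a fraction $1/(2L)$ of the disjoint pairs $(C,W)$ with $|C|=j$ and $|W|=n$ satisfy
\begin{equation}
\label{eq:rep}
t^e\,q_C^k\,g_W\ \notin\ \Bigl(\bigotimes_{c\in C}\Sym^{k-1}U_c\Bigr)\cdot\Rel(C,W)
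\end{equation}
in $\bigotimes_{c\in C}\Sym^kU_c\otimes V_W\otimes R$.
\end{lemma}

\begin{proof}
Dimensions are over $\CC$. Let $\Pp$ be a space of multilinear maps that have block $b$ among their arguments. Let $q_b\Pp$ be its image under evaluation at $q_b$, and let $\partial_b\Pp$ be the span of its evaluations at all vectors of $V_b$.

Let $\Sigma_b\Pp$ be the space of sequences $(F_0,\dots,F_k)$ in which every pair $(F_i,F_{i+1})$ equals $(F(q_b,\cdot),F(p_b,\cdot))$ for some $F\in\Pp$. We read such a sequence as the map $q_b^{k-i}p_b^i\mapsto F_i$ on $\Sym^kU_b$. Fixing $k-1$ factors of its argument gives the restriction to $U_b$ of a member of $\Pp$. We need three properties.
\begin{enumerate}
\item[(a)] $\dim\Sigma_b\Pp\le\dim q_b\Pp+k(\dim\Pp-\dim q_b\Pp)$. Indeed $F_0\in q_b\Pp$, and $F_i$ determines $F_{i+1}$ up to an image of the kernel of evaluation at $q_b$.
\item[(b)] The initial terms $F_0$ form a subspace of $q_b\Pp$ of codimension at most $k(\dim\partial_b\Pp-\dim q_b\Pp)$. To see this, choose a linear map $\theta:q_b\Pp\to\partial_b\Pp$ such that $(f,\theta f)$ is always an allowed pair, and require successively that $\theta f,\dots,\theta^{k-1}f\in q_b\Pp$.
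\item[(c)] For $b'\ne b$ we have $\partial_{b'}\Sigma_b\Pp\subseteq\Sigma_b\partial_{b'}\Pp$ and $q_{b'}\Sigma_b\Pp\subseteq\Sigma_bq_{b'}\Pp$.
\end{enumerate}

\emph{A group of blocks on which the rank is stable.}
Take disjoint groups $\Omega_1,\dots,\Omega_L$ of $n+6kj^2$ blocks each. For $0\le a\le L$, let $\Phi_a$ be $t^{(L-a)e}\Phi$ evaluated at $g$ outside the first $a$ groups. Let $\rho_a$ be the largest dimension of the $R$-span of the rows of a matricization of $\Phi_a$. Then $\rho_0\ge N/2$ and $\rho_L\le rN$. Since $1.1^L>2r$, some $a$ has $\rho_a\le1.1h$, where $h=\rho_{a-1}$.

Choose a set $A$ of row blocks that attains $\rho_{a-1}$. Let $\Pp_0$ be the $R$-span of the evaluations of $\Phi_a$ on $A$. Regard its members as maps on $V_{\Omega_a}$, whose values are forms in the remaining arguments. Applying $\partial$ to any blocks of $\Omega_a$ gives a space of dimension at most $1.1h$. The map $F\mapsto t^eF(g_{\Omega_a})$ has rank $h$ on $\Pp_0$. Fix any $W\subseteq\Omega_a$ of size $n$. Since $q$ is generic, the map $F\mapsto t^eF(q_{\Omega_a\setminus W},g_W)$ has rank at least $h$.

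\emph{A random process.}
Put $m=3kj$ and order $\Omega_a\setminus W$ at random. In round $i=1,\dots,j$, draw $x_i,y_i$ independently and uniformly from $\{0,\dots,m-1\}$. Obtain $\Pp_i$ from $\Pp_{i-1}$ by applying $\partial$ to the next $x_i$ blocks, $q$ to the next $y_i$ blocks, and then $\Sigma$ to the next block $c_i$.

For $x+y\le2m(j-i)$, let $h_i(x,y)$ be the expected dimension of $\Pp_i$ after applying $\partial$ to $x$ further blocks and $q$ to $y$ further blocks. Let $h_i^+$ be the maximum of these numbers. Let $\mathrm{ev}$ evaluate a map at $q_c^k$ in the blocks already treated by $\Sigma$, at $g$ in $W$ and at $q$ in the unused blocks, and then multiply by $t^e$. Put $h_i^-=\mathbb E\dim\mathrm{ev}(\Pp_i)$ and $\gamma_i=h_i^+-h_i^-$. Then
\[
h_i^-\le h_i(x,y)\le h_i^+,\qquad h_0^-\ge h,\qquad\gamma_0\le0.1h .
\]

The unused blocks are in uniformly random order. So (a) and (c) give, with $x'=x+x_i$ and $y'=y+y_i$,
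\[
h_i(x,y)\le h_{i-1}^++k\,\mathbb E\bigl[h_{i-1}(x',y')-h_{i-1}(x',y'+1)\bigr]\le h_{i-1}^++\frac km\gamma_{i-1},
\]
because the average over $y_i$ telescopes. The operations $\partial$ and $q$ do not shrink the image of $\mathrm{ev}$. So (b) gives
\[
h_i^-\ge h_{i-1}^--k\,\mathbb E\bigl[h_{i-1}(x_i+1,y_i)-h_{i-1}(x_i,y_i+1)\bigr]\ge h_{i-1}^--\frac{2k}m\gamma_{i-1},
\]
where we add and subtract $h_{i-1}(x_i,y_i)$ and telescope twice. Hence $\gamma_i\le(1+1/j)^i\gamma_0\le0.3h$, and $h_j^-\ge0.8h$. Always $\mathrm{ev}(\Pp_j)\subseteq t^e\partial_{\Omega_a}\Pp_0$, which has dimension at most $1.1h$. Therefore $\mathrm{ev}(\Pp_j)\ne0$ with probability at least $1/2$.

Let $C=\{c_1,\dots,c_j\}$. By construction, a member of $\Pp_j$ with $k-1$ factors fixed in each block of $C$ vanishes on $\Rel(C,W)$. Thus $\mathrm{ev}(\Pp_j)\neq0$ implies \eqref{eq:rep}. The set $C$ is uniformly distributed, so \eqref{eq:rep} holds for at least half of the pairs inside $\Omega_a$. Finally, a uniformly random pair in $\Omega$ arises by choosing the groups at random, then one of the $L$ groups, and then a pair inside it.
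\end{proof}

The second lemma converts a statement like \eqref{eq:rep} into a power series solution of the relations. What matters is that $k$ is only linear in the number of pencils.

\begin{lemma}
\label{lem:arc}
Let $|C|=j$ and $k=j+2$. For $1\le a\le k$, let $H_a$ be a finite-dimensional complex space, let $G_a\in H_a[t]$, and let $\Rel_a$ be a finite subset of $(U_C\otimes H_a)[t]$. Suppose that for every $a$, every $\tau\in\CC[[u]]$ and all primitive $\lambda_c\in U_c^*\otimes\CC[[u]]$, the vector $G_a(\tau)$ lies in the $\CC[[u]]$-span of $\{\rho(\tau,\lambda):\rho\in\Rel_a\}$. Then $q_C^kG_1\cdots G_k=0$ in
\[
Q=\CC[t]\otimes\Sym\Bigl(\bigoplus_cU_c\oplus\bigoplus_aH_a\Bigr)\Big/(\Rel_1,\dots,\Rel_k).
\]
\end{lemma}

\begin{proof}
Let $Y=\mathbb A^1\times(\mathbb P^1)^j$, with coordinates $(\tau,\lambda)$. Let $P_a$ be the matrix with columns $\rho(\tau,\lambda)$, $\rho\in\Rel_a$. Apply Theorem~\ref{thm:hir} to the ideals of the largest minors of the $P_a$ that do not vanish identically.

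We claim that, locally on $\tilde Y$, the vector $G_a(\tau)$ is a combination of the columns of $P_a$ with regular coefficients. Near a given point, one minor generates the ideal. By Cramer's rule, every column is a regular combination of the columns of that minor. The hypothesis for constant $\tau,\lambda$ shows that $G_a(\tau)$ is a combination of the same columns, with unique rational coefficients. If a coefficient had a pole along a divisor, a formal arc transversal to the divisor at a general point would violate the hypothesis. Since $\tilde Y$ is smooth, the coefficients are regular.

Grade $Q$ by the degrees in the $U_c$. Put $\ell_0=t-\tau$ and $\ell_c=\lambda_c(q_c)p_c-\lambda_c(p_c)q_c$. Let $\mathcal K(n)$ be the part of degree $(n,\dots,n)$ of the Koszul complex of these elements, pulled back to $\tilde Y$. For each $S\subseteq C\cup\{0\}$ it has the term
\[
Q_{(n,\dots,n)-\mathbf 1_{S\cap C}}\otimes\pi^*\mathcal O(-\mathbf 1_{S\cap C})
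\]
in cohomological degree $-|S|$. We have $R\pi_*\mathcal O_{\tilde Y}=\mathcal O_Y$, and $\mathcal O(-1)$ has no cohomology on $\mathbb P^1$. So only the terms with $S\cap C=\emptyset$ contribute to hypercohomology, and
\[
\mathbb H^0(\tilde Y,\mathcal K(n))=Q_{(n,\dots,n)}[\tau]/(t-\tau)=Q_{(n,\dots,n)}.
\]
This identification respects multiplication by elements of $Q$.

Locally choose $w_c\in U_c\otimes\mathcal O$ with $\lambda_c(w_c)=1$. Modulo the $\ell$'s we have $\rho\equiv\rho(\tau,\lambda)w_C$ and $q_CG_a\equiv\lambda_C(q_C)G_a(\tau)w_C$. Each $\rho$ is zero in $Q$, so the claim shows that $q_CG_a$ is locally a boundary in $\mathcal K(1)$. It is then a boundary on every affine open set. On such a set, exterior multiplication by a preimage is a null-homotopy for the map $q_CG_a:\mathcal K(n)\to\mathcal K(n+1)$.

The variety $\tilde Y$ is quasi-projective of dimension $j+1$, so it is covered by $k$ affine open sets $Y_1,\dots,Y_k$. Write $Y_{\le a}$ for the union of the first $a$. We show by induction that the class of $q_C^aG_1\cdots G_a$ vanishes on $Y_{\le a}$. The class for $a-1$ vanishes on $Y_{\le a-1}$. On $Y_{\le a}$ it therefore lifts to hypercohomology with support in the closed set $Y_{\le a}\setminus Y_{\le a-1}$. By excision this group can be computed on $Y_a$, where $q_CG_a$ acts as zero. This completes the induction, and the case $a=k$ is the lemma.
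\end{proof}

The third lemma says that fixing the pencils on a random half of a set of blocks leaves little freedom on the other half. Here the relations are those of $\X$.

\begin{lemma}
\label{lem:two}
Let $B$ be a set of $2j$ blocks. For generic pencils, all but a fraction $r^22^{-L}$ of the splittings $B=C\cup W$ into halves have the following property. Let $\lambda_c\in U_c^*\otimes\CC[[t]]$ be primitive, let $\Phi\in V_W^*\otimes\CC[[t]]$, and suppose that $\lambda_C\otimes\Phi$ vanishes on $\Rel(C,W)$ modulo $t^N$. Then
\begin{equation}
\label{eq:two}
\sum_{S\subseteq D}(-1)^{|S|}\,\Phi(q'_S,p'_{D\setminus S},v)\,\Phi(p'_S,q'_{D\setminus S},v')\equiv0\pmod{t^N}
\end{equation}
for all $D\subseteq W$ of size $L$, all $p'_b,q'_b\in V_b$ and all $v,v'\in V_{W\setminus D}$.
\end{lemma}

\begin{proof}
Given a tuple $(p'_b,q'_b)_{b\in B}$, an element $\Theta\in\Sl_B\otimes\Sl_B$ and a set $S\subseteq B$, put
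\[
\Theta_S=\Theta\Bigl(\bigotimes_{b\in S}(p'_b\otimes q'_b-q'_b\otimes p'_b)\otimes\bigotimes_{b\notin S}(p'_b\otimes q'_b)\Bigr).
\]
Order the subsets of $B$ by size, breaking ties in a fixed way. Call $S$ \emph{leading} if, for some $\Theta$, it is the last set with $\Theta_S\ne0$. There are at most $r^2$ leading sets, and they are the same for all tuples in a nonempty Zariski open set $\mathcal G$. Take the pencils in $\mathcal G$. With probability at least $1-r^22^{-L}$, a random half $C$ meets every leading set of size at least $L$. Fix such a $C$.

Modulo $t^N$, the form $\lambda_C\otimes\Phi$ vanishes on the relations. It is therefore the restriction of an element of $\Sl_B\otimes\CC[t]/(t^N)$. Let $\Theta$ be any coefficient of the tensor square of that element. Consider the tuples with $p'_c,q'_c\in U_c$ for $c\in C$. They form a linear space that meets $\mathcal G$. For these tuples $\Theta_S=0$ whenever $S$ meets $C$, because $\lambda_c\otimes\lambda_c$ is symmetric.

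If the tuple is also in $\mathcal G$, the last set with $\Theta_S\neq0$, if any, must have size less than $L$. So $\Theta_D=0$. By continuity this holds on the whole linear space. Choosing $p'_c=q'_c$ with $\lambda_c(p'_c)$ a unit gives \eqref{eq:two} for product vectors $v,v'$, and hence for all $v,v'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

\paragraph{Step 1: a slice with few parameters.}
We find a set $W$ of $j=L^5$ blocks, an integer $N\geq1$ and a form $\Phi\in\Sl_W\otimes\CC[[t]]$ such that:
\begin{enumerate}
\item[(i)] $\val\Phi(g_W)\le N/L^4$;
\item[(ii)] $\Phi$ satisfies \eqref{eq:two};
\item[(iii)] up to a scalar in $\KK$, $\Phi$ is the value at a point over $\KK$ of a complex polynomial map $\hat\Phi:(\CC^2)^j\to\Sl_W$ that is homogeneous of degree less than $r$ in each of its $j$ arguments.
\end{enumerate}

Put $k=j+2$ and $M=L^4$. Choose at random disjoint sets $C$ and $W_{a,i}$, for $a\le k$ and $i\le M$, of $j$ blocks each. Apply Lemma~\ref{lem:rep} to $\X$, with $R=\CC$ and $n=kMj$. This is allowed because $L(n+6kj^2)\le L^{17}$. Since $kMr^22^{-L}<1/(2L)$, we can fix a choice for which \eqref{eq:rep} holds for $C$ and $\bigcup W_{a,i}$, and every pair $(C,W_{a,i})$ has the property of Lemma~\ref{lem:two}.

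Let $H_{a,i}$ be the quotient of $V_{W_{a,i}}$ that is dual to $\Sl_{W_{a,i}}$. It has dimension at most $r$. Put $H_a=\bigotimes_iH_{a,i}$, and let $G_a$ be the image of $\bigotimes_ig_{W_{a,i}}$. Let $\Rel_a$ span the images of the spaces $\Rel(C,W_{a,i})$, each tensored with the other factors of $H_a$.

The conclusion of Lemma~\ref{lem:arc} would contradict \eqref{eq:rep}: set $t=0$ and take the part of degree one in each $H_a$. So its hypothesis fails. Renaming $u$ as $t$, we obtain an index $a$ and primitive $\lambda_c$ such that $G_a$ is nonzero in
\[
\bigotimes_{i\le M}\operatorname{coker}P_i(\lambda),
\]
where the columns of $P_i(\lambda)$ are a basis of $\Rel(C,W_{a,i})$ evaluated at $\lambda$, viewed in $H_{a,i}\otimes\CC[[t]]$.

Gaussian elimination identifies each cokernel with $\bigoplus_s\CC[[t]]/(t^{N_{i,s}})$ through coordinate forms $\Phi_{i,s}\in\Sl_{W_{a,i}}\otimes\CC[[t]]$. Here $N_{i,s}=\infty$ denotes a free summand. Since $G_a\ne0$, there are indices $s_i$ with
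\[
\sum_{i\le M}\val\Phi_{i,s_i}(g_{W_{a,i}})<\min_iN_{i,s_i}.
\]
Take $i$ with the smallest summand, and put $W=W_{a,i}$, $\Phi=\Phi_{i,s_i}$ and $N=N_{i,s_i}$. If the last is infinite, take any large $N$. Then (i) holds, and Lemma~\ref{lem:two} gives (ii).

A coordinate form produced by elimination is a scalar multiple of $w\mapsto\det[P_i(\lambda)_{I,J}\mid w_I]$, for sets of rows and columns with $|J|=|I|-1<r$. The entries of $P_i(\lambda)$ are multilinear in the $\lambda_c$, so (iii) holds.

Replacing $t$ by a power of $t$, we may assume that $N_1=N/(4L(L+2))$ is an integer. We write $\nu=\val/N_1$, so that $\nu(\Phi(g_W))\le1/L$.

\paragraph{Step 2: a slice that factors across blocks.}
For a matrix $Z$ over $\OO$ with singular valuations $s_i$, put
\[
\len Z=\sum_i\max(0,1-s_i/N_1).
\]
If the entries lie in $\CC[[t^{1/n}]]$, this is $1/(nN_1)$ times the complex rank of $Z$ acting modulo $t^{N_1}$. Hence $\len$ does not increase under multiplication by matrices over $\OO$, and it satisfies the Frobenius inequality
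\begin{equation}
\label{eq:frob}
\len(PZQ)\ge\len(PZ)+\len(ZQ)-\len Z.
\end{equation}

For a form $\Psi$ over $\OO$ on $w$ blocks, let $\Psi_{(A)}$ be its matricization with row blocks $A$, and put
\[
\Lambda(\Psi)=\sum_{a=0}^w\mathbb E_{|A|=a}\len\Psi_{(A)}.
\]
This is the expected sum of $\len\Psi_{(A)}$ over the prefixes $A$ of a random order. Evaluating some blocks at vectors over $\OO$ does not increase $\Lambda$, since distinct prefixes of the remaining blocks come from distinct prefixes of the full order.

A \emph{state} is a set $E\subseteq W$ with vectors $y_b$, $b\in E$, such that each $y_b$ is an $\OO$-combination of two complex vectors and $\sigma:=\nu(\Phi(y_E,g_{W\setminus E}))\le1/2$. Its \emph{cost} is
\[
\ln\Lambda(\Phi(y_E,\cdot))+L^{-4}|E|+L\sigma .
\]
For every state, $1/2\le\Lambda\le(j+1)r$. Fix a state whose cost is within $L^{-4}$ of the infimum. Comparison with the empty state gives
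\[
L^{-4}|E|+L\sigma\le\ln(2(j+1)r)+2\le L/4.
\]
Thus $\sigma\le1/4$, and $W'=W\setminus E$ has at least $3L^5/4$ blocks.

Put $\Psi=\Phi(y_E,\cdot)$ and $\Lambda_0=\Lambda(\Psi)$. For $F\subseteq W'$ define
\[
\phi_F=\Psi(\cdot,g_{W'\setminus F})/\Psi(g_{W'})\ \in\ \Sl_F\otimes\KK.
\]
Extending the state cannot increase $\Lambda$, and cannot lower the cost by more than $L^{-4}$. This has two consequences, where $\delta=8L^{-3}$.
\begin{enumerate}
\item[(A)] $\nu(\phi_F)\ge-(|F|+1)L^{-5}$ for every $F$.
\item[(B)] Let $|F|\le2L$, and let each $z_b$, $b\in F$, be an $\OO$-combination of two complex vectors. If $\nu(\phi_F(z_F))\le5L^{-4}$, then $\Lambda(\Psi(z_F,\cdot))\ge(1-\delta)\Lambda_0$.
\end{enumerate}

Call $b\in W'$ \emph{good} if $\nu(\phi_{F\cup b}-\phi_b\otimes\phi_F)\ge3L^{-4}$ for all $F\subseteq W'\setminus b$ with $|F|<L$. We claim that there are at least $L$ good blocks. Suppose not, and choose new generic pencils $U_b$ on $W'$. We derive a contradiction in three parts.

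\emph{Single evaluations preserve most of $\Lambda$.}
Let $b$ be a block that is not good. Then there are a set $F_b$ of fewer than $L$ other blocks and a complex product vector $v$ on $F_b$ for which
\[
\phi_{F_b\cup b}(p,v)\,\phi_b(q)-\phi_b(p)\,\phi_{F_b\cup b}(q,v)
\]
has $\nu<3L^{-4}$ for some $p$, with $q=g_b$. The same then holds for the generic pair $(p_b,q_b)$. This expression is alternating in $(p,q)$, and any primitive $z_b\in U_b\otimes\OO$ forms an $\OO$-basis together with $p_b$ or $q_b$. By (A), one of $\phi_{F_b\cup b}(z_b,v)$ and $\phi_b(z_b)$ therefore has $\nu\le5L^{-4}$.

Now let $D\ni b$ be a set of $L$ blocks disjoint from $F_b$. Apply (B) with $z_b$ in block $b$, with $g$ on $D\setminus b$, and with $v$ or $g$ on $F_b$. By monotonicity of $\Lambda$,
\begin{equation}
\label{eq:single}
\Lambda(\Psi(z_b,g_{D\setminus b},\cdot))\ge(1-\delta)\Lambda_0 .
\end{equation}

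\emph{For most $D$, joint evaluations are nonzero.}
Let $D=(b_1,\dots,b_L)$ be a random sequence of distinct blocks of $W'$. Except with probability $O(L^3/|W'|)=O(L^{-2})$, it contains no good block and is disjoint from $F_b$ for each $b\in D$. Put
\[
\Lambda_i(D)=\sum_a\mathbb E_{A\subseteq W'\setminus D,\,|A|=a}\len\Psi_{(A\cup\{b_1,\dots,b_i\})}\qquad(1\le i<L).
\]
Each set $A\cup\{b_1,\dots,b_i\}$ is uniformly random of its size, so $\mathbb E\Lambda_i(D)\le\Lambda_0$. Also $\Lambda_i(D)\ge\Lambda(\Psi(g_D,\cdot))\ge(1-\delta)\Lambda_0$ by (B). By Markov's inequality, except with probability $2L\delta=16L^{-2}$,
\begin{equation}
\label{eq:markov}
\sum_{i<L}\bigl(\Lambda_i(D)-(1-\delta)\Lambda_0\bigr)\le\Lambda_0/2 .
\end{equation}

Take $D$ with these properties and any primitive $z_b\in U_b\otimes\OO$. Let $\Psi_i$ be $\Psi$ evaluated at $z$ in $b_1,\dots,b_i$ and at $g$ in the rest of $D$. Apply \eqref{eq:frob} to $Z=\Psi_{(A\cup\{b_1,\dots,b_i\})}$. Let $P$ evaluate $b_1,\dots,b_i$ at $z$, and let $Q$ evaluate $b_{i+1}$ at $z$ and the later blocks of $D$ at $g$. Further evaluation at $g$ can only lower $\len(PZ)$ and $\len(ZQ)$. Averaging over $A$ and summing over $a$ gives
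\[
\Lambda(\Psi_{i+1})\ge\Lambda(\Psi_i)+\Lambda(\Psi(z_{b_{i+1}},g_{D\setminus b_{i+1}},\cdot))-\Lambda_i(D).
\]
With \eqref{eq:single} and \eqref{eq:markov} we get $\Lambda(\Psi_L)\ge(1/2-\delta)\Lambda_0>0$. Hence, for all but a fraction $O(L^{-2})$ of the sets $D$,
\begin{equation}
\label{eq:nonzero}
\nu(\Phi(z_D,\cdot))<1\quad\text{for all primitive }z_b\in U_b\otimes\OO .
\end{equation}

\emph{For many $D$, some joint evaluation vanishes.}
Apply Lemma~\ref{lem:rep} to $\Phi(g_E,\cdot)$ modulo $t^N$, on the blocks $W'$, with $(j,k,n)$ replaced by $(L,L+2,0)$. Here $e=(L+2)N_1$. For at least a fraction $1/(2L)$ of the sets $D$, the element $(t^{N_1}q_D)^{L+2}$ is not generated by $\Rel(D,\emptyset)$.

For such $D$, apply Lemma~\ref{lem:arc} with $H_a=\CC$, with $G_a=t^{N_1}$, and with $\Rel_a$ generating the preimage of $\Rel(D,\emptyset)$ in $U_D[t]$. Its conclusion fails. So there are $\tau$ and primitive $\lambda_b$ such that $\tau^{N_1}$ is not in the ideal of $\CC[[u]]$ generated by the evaluated relations. That ideal contains $\tau^N$, so $\tau$ is neither zero nor a unit. We may therefore embed $\CC[[u]]$ in $\OO$ with $\tau\mapsto t$. Then $\lambda_D$ vanishes modulo $t^{N_1}$ on every relation.

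By \eqref{eq:two}, for every $v\in V_{W\setminus D}$ the element
\[
\sum_{S\subseteq D}(-1)^{|S|}\,\Phi(q_S,p_{D\setminus S},v)\;p_S\otimes q_{D\setminus S}
\]
is a relation. Its value under $\lambda_D$ is $\Phi(z_D,v)$, where $z_b=\lambda_b(q_b)p_b-\lambda_b(p_b)q_b$ is primitive. So \eqref{eq:nonzero} fails for at least a fraction $1/(2L)$ of the sets $D$. For large $L$ this is a contradiction, and the claim follows.

Let $F$ be a set of $L$ good blocks. Split them off one at a time, using $\nu(\phi_b)\ge-2L^{-5}$ from (A). This gives
\begin{equation}
\label{eq:factor}
\nu\Bigl(\phi_F-\bigotimes_{b\in F}\phi_b\Bigr)\ge3L^{-4}-2L^{-4}>0 .
\end{equation}

\paragraph{Step 3: from blocks to modes.}
Suppose that every $b\in F$ contains a mode along which the matricization of $\phi_b$ has $s_2\le0$. Take these $L$ modes as row modes of $\bigotimes_b\phi_b$. The resulting Kronecker product has at least $2^L$ singular valuations that are at most $0$. A perturbation of positive valuation leaves its rank at least $2^L>r$. By \eqref{eq:factor}, this contradicts $\phi_F\in\Sl_F\otimes\KK$. Hence some $\xi=\phi_b$ has $s_2>0$ along each of its modes.

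Choose basis vectors $f_i\in V_i$, $i\in b$, such that $\xi(f_b)$ is an entry of least valuation. Put $\xi_i=\xi(f_{b\setminus i},\cdot)/\xi(f_b)$, a linear form over $\OO$. The operator $\Pi_i:\zeta\mapsto\xi_i\otimes\zeta(f_i,\cdot)$ does not lower valuations. The difference $\xi-\Pi_i\xi$ is the first Schur complement along mode $i$, so it has positive valuation. Applying all the $\Pi_i$ in turn gives
\[
\val\Bigl(\xi-\xi(f_b)\bigotimes_{i\in b}\xi_i\Bigr)>0 .
\]
Let $x$ be the coefficient of $t^0$ in $\xi$. Then $x\in\Sl_b$ and $x(g_b)=1$. By the last display, $x$ is also the coefficient of $t^0$ in a scalar multiple of $\bigotimes_i\xi(f_{b\setminus i},\cdot)$.

By (iii), $\xi$ is a scalar multiple of $\hat\xi(\lambda,y)=\hat\Phi(\lambda)(y_E,g_{W'\setminus b},\cdot)$. Let each vector of $y_E$ vary in its complex plane. Then
\[
(\lambda,y)\ \longmapsto\ \bigotimes_{i\in b}\hat\xi(\lambda,y)(f_{b\setminus i},\cdot)
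\]
is a complex polynomial map in at most $2L^5$ two-dimensional arguments, homogeneous of degree at most $dr$ in each. Its coefficients span a space of dimension at most $K$. The same space is spanned by the values of the map at complex points, which have rank at most one. Every coefficient of a scalar multiple of a value over $\KK$ lies in this space. In particular $x$ does, so $\rank x\le K$.

If $\X$ is symmetric, so is $\xi$. By polarization, after a complex change of basis we may take all $f_i$ equal. The values of the map are then tensor powers, so $x$ has symmetric rank at most $K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{At most $r^2$ modes.}
Put $m=L^{17}$, $K=(r^3+1)^{2L^5}$ and $\kappa=2m\ln(2mrK)$. We show by induction that a tensor with $n\le r^2$ modes and unfolding rank at most $r$ has rank at most $r^m\max(n,1)^\kappa$. For $n<m$ this follows from the bound $r^n$.

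For $n\ge m$, split the modes into $m$ blocks of at least $n/(2m)$ modes each. Let $\mathcal N_b$ be the span of the elements of $\Sl_b$ of rank at most $K$. It has a basis of at most $r$ such elements. By Proposition~\ref{prop:key}, $\X(g_\Omega)=0$ whenever every $g_b$ is annihilated by $\mathcal N_b$. So, if $P_b$ is a projection of $V_b^*$ onto $\mathcal N_b$, then $\prod_b(1-P_b)\X=0$. That is,
\[
\X=\sum_{\emptyset\ne S\subseteq\Omega}(-1)^{|S|+1}\prod_{b\in S}P_b\,\X .
\]
Expand a term with $|S|=s$ in the bases of the $\mathcal N_b$. It becomes a sum of at most $(rK)^s$ products of a rank one tensor with a slice of $\X$ on the remaining modes. There are at most $ne^{-s/(2m)}$ of those modes, and this quantity is at least $1$. Hence
\[
\rank\X\le r^mn^\kappa\sum_{s\ge1}\bigl(mrKe^{-\kappa/(2m)}\bigr)^s\le r^mn^\kappa=\exp(O(L^{24})).
\]

In the symmetric case, define $\mathcal N_b$ by symmetric rank. Along any branch of the recursion at most $2m\ln n+m$ blocks are removed, and fewer than $m$ modes remain. So each final product involves at most $2m(\ln n+1)$ distinct linear forms. A homogeneous polynomial of degree $n$ in that many linear forms is a sum of at most $(n+1)^{2m(\ln n+1)}$ powers. Thus rank and symmetric rank are both at most some $R_0=\exp(O(L^{24}))$.

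\paragraph{Any number of modes.}
Let $\X\neq0$, and let $A$ be a set of row modes that attains the unfolding rank $\rho\le r$. Choose generic $f_i\in V_i$, all equal in the symmetric case. In the $\rho$-dimensional quotient of $V_A$ dual to $\Sl_A$, let $T_k(f)$ be the span of the product vectors that differ from $f_A$ in at most $k$ modes.

This space is spanned by the derivatives of order at most $k$ of $f\mapsto f_A$. If $T_k=T_{k+1}$ generically, then $T_k(f)$ is locally constant. It then contains $f'_A$ for all nearby $f'$, so it is the whole quotient. Hence $T_{\rho-1}$ is the whole quotient, and some basis differs from $f_A$ only on a set $A_1$ of at most $r^2$ modes. Choose $A_2\subseteq A^c$ in the same way, and let $B$ consist of the modes outside $A_1\cup A_2$.

There are therefore $a_\mu\in V_{A_1}$ and $a'_\mu\in V_{A_2}$, $1\le\mu\le\rho$, such that the matrix $Z(v)=(\X(a_\mu,v,a'_{\mu'}))_{\mu,\mu'}$ satisfies $Z(f_B)=I$. For any splitting $B=B_1\cup B_2$, the matricization with row modes $A_1\cup B_1$ has rank at most $\rho$ and compresses to this identity matrix. Consequently
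\begin{equation}
\label{eq:skel}
\X(a,v_{B_1},v_{B_2},a')=\sum_\mu\X(a,v_{B_1},f_{B_2},a'_\mu)\,\X(a_\mu,f_{B_1},v_{B_2},a').
\end{equation}
Put $Z_i(v_i)=Z(v_i,f_{B\setminus i})$. By \eqref{eq:skel}, matrices from different modes commute, and $Z(v_B)=\prod_iZ_i(v_i)$.

Let $B_0$ be the set of modes whose own matrices do not all commute. Each such mode has a matrix outside the span of the matrices of the other modes, so $|B_0|\le r^2$. Apply \eqref{eq:skel} with $B_1=\emptyset$ and with $B_1=B$. This writes $\X$ as a sum of at most $r^3$ products of four factors: slices on $A_1$, $A_2$ and $B_0$, each of rank at most $R_0$, and an entry of $\prod_{i\in B\setminus B_0}Z_i(v_i)$.

The matrices in the last product all commute. On each of their at most $r$ joint generalized eigenspaces, $Z_i(v_i)=\chi_i(v_i)I+n_i(v_i)$. Here $\chi_i$ is a linear form, and $n_i(v_i)$ lies in a fixed space of commuting nilpotent matrices. A product of $r$ such matrices is zero.

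For $k<r$, a matrix coefficient of $n_1\cdots n_k$ is a symmetric form of unfolding rank at most $r$. It is therefore a combination of at most $R_0$ forms $\psi(n_1)\cdots\psi(n_k)$ with $\psi$ linear. So the terms with $k$ nilpotent factors contribute a combination of at most $R_0$ tensors, each of which is the coefficient of $s^k$ in
\[
\prod_i\bigl(\chi_i(v_i)+s\,\psi(n_i(v_i))\bigr).
\]
By interpolation in $s$, each has rank at most $d+1$. Altogether $\rank\X\le(d+1)r^5R_0^4$.

In the symmetric case $\chi_i$ and $n_i$ do not depend on $i$. The same expansion writes $\X(v,\dots,v)$ as a sum of at most $r^5R_0^4$ terms. Each is a power of $\chi$ times a monomial of degree at most $4r^2$ in four linear forms. The monomial is a sum of at most $(4r^2+1)^3$ powers, and a binary form of degree $d$ is a sum of at most $d+1$ powers. This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:mach}}

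The tensors of unfolding rank at most $r$ form a closed set, so $\mathcal Y$ exists. By interpolation, a product $\bigotimes_i(a_i+\sqrt{-1}\,a_i')$ with $a_i,a_i'$ real is a complex combination of $d+1$ real products $\bigotimes_i(a_i+sa_i')$. Taking real parts in Theorem~\ref{thm:main} gives the bound on the real rank.

Let $\theta$ be the supremum of $\langle\hat\X-\X,\mathcal Z\rangle$ over real unit tensors $\mathcal Z$ of unfolding rank at most $2r$. For $\mathcal T$ of rank at most $r$, the inequality $\|\hat\X-\mathcal Y\|\le\|\hat\X-\mathcal T\|$ gives
\[
\|\X-\mathcal Y\|^2-\|\X-\mathcal T\|^2\le2\theta\|\mathcal Y-\mathcal T\|\le2\theta\bigl(\|\X-\mathcal Y\|+\|\X-\mathcal T\|\bigr).
\]
Hence $\|\X-\mathcal Y\|\le\|\X-\mathcal T\|+2\theta$.

Successive SVDs write each $\mathcal Z$ as a tensor train with ranks at most $2r$, whose cores have left matricizations of operator norm at most one \cite{oseledets}. Every such train has Frobenius norm at most one. A train is multilinear in its cores, so restricting each core to a $1/(2d)$-net loses at most a factor $2$ in the supremum. The product of the nets has size $\exp(O(\Delta))$. For a fixed train, the inner product is a sum of independent centered terms bounded by $\beta/p$, with total variance at most $\beta^2/p$. Bernstein's inequality and a union bound finish the proof. \qed

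\paragraph{Remarks}
\textbf{(1)} We have not optimized the exponent $24$. The theorem improves on $r^{d-1}$ once $d$ exceeds a fixed power of $\log(2r)$, and says nothing new for three modes.
\textbf{(2)} The proof is an existence proof. We do not claim an efficient algorithm for the decomposition, or for computing $\mathcal Y$.
\textbf{(3)} The error estimate in Corollary~\ref{cor:mach} is a standard net argument. What is new there is that the minimizer of a problem constrained only by matrix ranks is an exact PARAFAC model of controlled size.

\section{Examples}
\label{sec:ex}

The results are theoretical, and we report no experiments. The following examples show which features of Theorem~\ref{thm:main} are needed.

\paragraph{The factor $d$}
The sum of the $d$ tensors obtained by permuting the factors of $e_2\otimes e_1\otimes\dots\otimes e_1$ has unfolding rank $2$ and rank $d$ \cite{chen}. So the dependence on $d$ is optimal.

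\paragraph{Tucker ranks do not suffice}
A $2\times\dots\times2$ tensor has rank at most $2$ along every single mode. By a dimension count, a generic one has rank at least $2^d/(d+1)$.

\paragraph{Tensor train ranks do not suffice}
For even $d$, place a $2\times2$ identity matrix on each pair of modes $(2i-1,2i)$. Every matricization whose row modes form a prefix has rank at most $2$. Separating odd from even modes gives rank $2^{d/2}$.

\paragraph{Discussion}
The determinant of $d$ vectors in $\CC^d$ has unfolding rank $\binom d{\lfloor d/2\rfloor}\le2^d$. A bound polynomial in $r$ would therefore give it tensor rank $2^{O(d)}$, which to our knowledge is open.

\section{Conclusions}
\label{sec:concl}

The matricizations of a tensor, taken over all splittings of its modes, control its PARAFAC rank. We showed that:
\begin{itemize}
\item unfolding rank, border rank and rank agree up to a quasi-polynomial and a necessary factor $d$, as do their symmetric versions;
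\item fitting a tensor of low unfolding rank to the MACH sample is well posed, competes with every PARAFAC model of that rank, and returns a PARAFAC model of controlled size.
\end{itemize}
It remains open whether the dependence on $r$ is polynomial, and whether the decomposition can be computed in quasi-polynomial time.

\end{document}
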